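# Extremes of Sums and Maxima beyond Regular Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums and maxima of independent stationary series with a common regularly varying tail share their extremal index, Goldaeva (2013), Markovich (2021). We find how far regular variation can be relaxed. Consider $d\ge2$ independent nonnegative series with a common continuous distribution $F$ of unbounded support and with prescribed positive extremal indices, not all equal to one. The sum always has the extremal index of the maximum if and only if $F$ is subexponential. For every other heavy-tailed $F$ there are finitely dependent series whose sum has no extremal index. For two series with convolution equivalent tails, the possible indices of the sum form an explicit interval, determined up to its endpoints. For exponential, gamma and similar tails, every value in $[0,1]$ occurs.

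## 1. Introduction

Let $\{Y_{n,i}: n\in\mathbb Z,\ 1\le i\le d\}$, $d\ge2$, be an array of nonnegative random variables (r.v.s). Each "column" $i$ is a strictly stationary series in the "row" index $n$. Sums and maxima over rows are used in [13] to model PageRank and the Max-Linear Model in networks with communities.

**Definition 1** ([12]). A stationary sequence $\{X_n\}$ has extremal index $\theta\in[0,1]$ if for every $\tau>0$ there are thresholds $u_n$ with
$$nP\{X_1>u_n\}\to\tau,\qquad P\{\max_{1\le t\le n}X_t\le u_n\}\to e^{-\theta\tau}.\tag{1}$$

We start from the following result.

**Theorem 1** ([10], [13]). *Let the columns be mutually independent, with extremal indices $\theta_1,\dots,\theta_d$ and a common tail $\ell(x)x^{-k}$, where $k>0$ and $\ell$ is slowly varying. For positive weights $z_i$, both $\sum_i z_iY_{n,i}$ and $\max_i z_iY_{n,i}$ have extremal index $\sum_i\theta_iz_i^k/\sum_iz_i^k$.*

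Goldaeva [10] treated power tails. Markovich [13], building on [15], added a growing number of lighter columns. Real weights and further dependence conditions appear in [14]. All these works rest on regular variation, which the discussion in [13] calls crucial for the network application.

We ask two questions. For which marginal distributions does the conclusion of Theorem 1 hold? Where it fails, which extremal indices can the sum have? We use equal weights and no lighter columns, so any failure is due to the shape of the tail alone.

Throughout, $F$ is a **continuous** distribution function with $F(0)=0$ and $\bar F(x)=1-F(x)>0$ for all $x$. Its quantile function is $F^{\leftarrow}$, with $F^{\leftarrow}(0)=0$, and $Y$ denotes a r.v. with distribution $F$.

**Definition 2** (see [3], [9]). The distribution $F$ is

- *heavy-tailed* if $Ee^{\gamma Y}=\infty$ for all $\gamma>0$;
- *subexponential* if $\overline{F*F}(x)\sim2\bar F(x)$ as $x\to\infty$;
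- *convolution equivalent* with parameter $\gamma>0$, written $F\in\mathcal S(\gamma)$, if $\mu=Ee^{\gamma Y}<\infty$, $\bar F(x-y)/\bar F(x)\to e^{\gamma y}$ for all real $y$, and $\overline{F*F}(x)\sim2\mu\bar F(x)$.

A subexponential $F$ is heavy-tailed and satisfies $\bar F(x-1)\sim\bar F(x)$ and $\overline{F^{*d}}(x)\sim d\bar F(x)$.

The closest work outside regular variation concerns moving averages of i.i.d. noise. Rootzén [17] and Davis and Resnick [4] showed that their clustering changes as the noise passes from subexponential to lighter tails. There the serial dependence comes from a given linear filter. Here it is arbitrary apart from the extremal indices, and we seek converse statements and exact ranges. We also draw on two known ideas: classifying tails by the smaller terms of a large sum [2], and the effect of independent random factors on clusters [7].

Section 2 contains the results, Section 3 their network interpretation and Section 4 a discussion. All proofs are collected in Section 5.

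## 2. Revision of Theorem 1

Fix $d\ge2$ and $\theta_1,\dots,\theta_d\in(0,1]$. Call an array *admissible* if it satisfies the following condition.

**(A)** The columns are mutually independent and strictly stationary, and column $i$ has marginal distribution $F$ and extremal index $\theta_i$.

Put
$$S_n=\sum_{i=1}^dY_{n,i},\qquad Y_n^*=\max_{i\le d}Y_{n,i},\qquad \bar\theta=\frac1d\sum_{i=1}^d\theta_i .$$
Under (A), the sequence $\{Y^*_n\}$ has extremal index $\bar\theta$ for every $F$, see Section 5.1. Let $\Theta(F)$ be the set of extremal indices of $\{S_n\}$ over all admissible arrays for which this index exists.

One array will serve as a test for every $F$. Fix an integer $m\ge\max(2,1/\theta_1,\dots,1/\theta_d)$ and put
$$b_i=\frac{1-\theta_i}{m-1},\qquad a_i=1-mb_i\ge0,\qquad g_i=m^{i-1}.$$
Let the innovations $\xi_{n,i},\eta_{n,i}$ be independent with the unit Fréchet distribution function $e^{-1/x}$. With $T(x)=F^{\leftarrow}(e^{-1/x})$, define the moving maxima (cf. [5])
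$$Y_{n,i}=T(Z_{n,i}),\qquad Z_{n,i}=\max\Big(a_i\xi_{n,i},\ \max_{0\le l<m}b_i\eta_{n-lg_i,i}\Big).\tag{2}$$
Each $Z_{n,i}$ is unit Fréchet. Since $a_i+b_i=\theta_i$, we have $P\{\max_{1\le t\le n}Z_{t,i}\le x\}=\exp(-(\theta_in+O(1))/x)$. Hence (2) is admissible and finitely dependent.

**Theorem 2.** *Let $\bar\theta<1$. The following are equivalent.*

1. *$F$ is subexponential.*
2. *For every admissible array, $\{S_n\}$ has extremal index $\bar\theta$.*
3. *For the array (2), $\{S_n\}$ has extremal index $\bar\theta$.*

**Remark 1.** The substance of Theorem 2 is the implication $3\Rightarrow1$. It requires no regularity of $F$ beyond continuity, and in particular no domain of attraction. The restriction $\bar\theta<1$ is needed, since otherwise the array (2) is i.i.d.

**Theorem 3.** *If $F$ is heavy-tailed, then $\Theta(F)\subseteq\{\bar\theta\}$. If, in addition, $F$ is not subexponential and $\bar\theta<1$, then the sums of the array (2) have no extremal index.*

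**Example 1.** The function $\ell$ in Theorem 1 cannot be replaced by an arbitrary function with values in $[1,1+\varepsilon]$, however small $\varepsilon>0$ is.

Put $\rho=(1+\varepsilon)^{1/k}$ and $x_j=x_0\rho^j$, where $x_0\ge1$ and $x_0(\rho-1)>1$. Let $\bar F(x)=\min(1,x^{-k})$ on $(0,x_0]$. For $j\ge 0$, let $\bar F=x_j^{-k}$ on $[x_j,x_{j+1}-1]$, and interpolate linearly on $[x_{j+1}-1,x_{j+1}]$. Then
$$x^{-k}\le\bar F(x)\le(1+\varepsilon)x^{-k},\qquad x\ge1 .$$
However, $\bar F(x_j-1)/\bar F(x_j)=1+\varepsilon$ for $j\ge1$, so $F$ is not subexponential.

Take $d=m=2$, $\theta_1=1/2$ and $\theta_2=1$ in (2). The first column is 1-dependent and the second is i.i.d. Their maximum has extremal index $3/4$, while their sum has none.

For light tails other values appear. Given $F\in\mathcal S(\gamma)$, define
$$\Lambda(s)=\frac1\mu\int_{1-s}^1e^{\gamma F^{\leftarrow}(v)}dv,\qquad 0\le s\le1 .$$
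Let $\Lambda^\circ$ agree with $\Lambda$ at $1,\frac12,\frac13,\dots$ and be linear between these points.

**Theorem 4.** *Let $d=2$, $F\in\mathcal S(\gamma)$ and $\theta^+=\frac12\big(\Lambda^\circ(\theta_1)+\Lambda^\circ(\theta_2)\big)$. Then*
$$(\bar\theta,\theta^+)\subseteq\Theta(F)\subseteq[\bar\theta,\theta^+].$$
*Every value in the open interval is attained by a finitely dependent array.*

**Remark 2.** The function $\Lambda$ is strictly increasing and strictly concave, with $\Lambda(0)=0$ and $\Lambda(1)=1$. Hence $\bar\theta<\theta^+<1$ whenever $\bar\theta<1$. Neither bound in Theorem 4 needs a mixing condition.

Our last result concerns tails satisfying
$$\bar F(x-a)=o\big(\overline{F*F}(x)\big),\quad x\to\infty,\qquad\text{for every }a>0.\tag{3}$$

**Theorem 5.** *If (3) holds, then $\Theta(F)=[0,1]$ for every $d\ge2$. Every value is attained by an array that is mixing in the sense of ergodic theory. Conversely, if $d=2$ and (3) fails, then $\Theta(F)$ is bounded away from zero.*

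**Example 2.** Fatou's lemma, applied to
$$\frac{\overline{F*F}(x)}{\bar F(x-a)}\ge\int_a^\infty\frac{\bar F(x-y)}{\bar F(x-a)}\,dF(y),$$
gives (3) in two cases:

- $\bar F(x-y)/\bar F(x)\to e^{\gamma y}$ for all $y>0$, where $\gamma>0$ and $Ee^{\gamma Y}=\infty$;
- $\bar F(x-y)/\bar F(x)\to\infty$ for all $y>0$.

These cover all gamma distributions, the half-normal distribution and Weibull distributions with shape at least one. For instance, two independent series with exponential marginals and extremal index $1$ can have a sum with extremal index $0$.

## 3. Application to Random Networks

In the model of [13], columns represent communities and row $n$ lists the followers of root node $n$. Suppose that each root has one follower in each of $d$ communities, and that the followers' contributions $Y_{n,i}$ satisfy (A). With damping factor $c\in(0,1)$ and a constant personalization value $Q$, the PageRank and the Max-Linear Model of the root are
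$$R_n=cS_n+Q,\qquad R_n^*=\max(cY_n^*,Q).$$
Their high-level exceedances are those of $S_n$ and $Y^*_n$. Theorem 2 therefore reads as follows.

**Corollary 1.** *In this model, let $\bar\theta<1$. Then $\{R_n\}$ and $\{R^*_n\}$ have the same extremal index for all admissible communities if and only if $F$ is subexponential.*

Thus power laws are not needed, and lognormal contributions are covered. On the other hand, two-sided power bounds on the tail are insufficient by Example 1. Under (3), the extremal indices of the communities put no restriction on that of PageRank.

## 4. Conclusions and discussion

Subexponentiality is the exact limit to which Theorem 1 extends for equal weights and a common continuous marginal of unbounded support. For $\bar\theta<1$ the results are as follows.

| Marginal distribution | Extremal index of the sum |
|---|---|
| subexponential | always $\bar\theta$ |
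| heavy-tailed, not subexponential | $\bar\theta$ if it exists, and it need not exist |
| $\mathcal S(\gamma)$, $d=2$ | ranges over an interval with endpoints $\bar\theta$ and $\theta^+$ |
| satisfying (3) | ranges over $[0,1]$ |

We have not decided whether the endpoints in Theorem 4 are attained, nor found its analogue for $d>2$. For light tails outside the last two classes, Theorem 2 applies, but we have not determined $\Theta(F)$.

## 5. Proofs

### 5.1. Preliminaries

Write $G=F^{*d}$ and $H=F^{*(d-1)}$. Let $M_n$, $M_n^*$ and $M_n^{(i)}$ be the maxima of $S_t$, $Y_t^*$ and $Y_{t,i}$ over $1\le t\le n$.

If two threshold sequences satisfy the first relation in (1) with the same $\tau$, then the probabilities in the second relation differ by $o(1)$, by the union bound. So the second relation holds for all such thresholds, also along subsequences.

Since $P\{Y^*_1>u\}\sim d\bar F(u)$ and $P\{M_n^*\le u\}=\prod_iP\{M_n^{(i)}\le u\}$, the maxima have extremal index $\bar\theta$. As in [14], we also use
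$$0\le P\{M_n^*\le u\}-P\{M_n\le u\}\le n\big(\bar G(u)-P\{Y_1^*>u\}\big).\tag{4}$$

We need the following Poisson approximation [1, Theorem 1]. Let $\{D_\alpha\}$ be finitely many events. Suppose each $D_\alpha$ is independent of the family $\{D_\beta:\beta\notin\mathcal N_\alpha\}$, where $\alpha\in\mathcal N_\alpha$. Then
$$\Big|P\Big(\bigcap_\alpha D_\alpha^c\Big)-e^{-\sum_\alpha P(D_\alpha)}\Big|\le\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}P(D_\alpha)P(D_\beta)+\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}P(D_\alpha\cap D_\beta).\tag{5}$$

The next lemma goes back to Newell [16].

**Lemma 1.** *For an $r$-dependent admissible array, $\{S_n\}$ has extremal index $\theta$ if and only if*
$$\vartheta(u):=P\{M_r\le u\mid S_0>u\}\to\theta,\qquad u\to\infty .$$

*Proof.* Let $D_t=\{S_t>u,\ S_{t+1}\le u,\dots,S_{t+r}\le u\}$. The events $\{M_n>u\}$ and $\bigcup_{t=1}^nD_t$ differ by an event of probability at most $r\bar G(u)$.

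The $D_t$ are $2r$-dependent. Moreover, $P(D_s\cap D_t)$ is zero for $0<|s-t|\le r$ and at most $\bar G(u)^2$ for $|s-t|>r$. By (5),
$$P\{M_n\le u\}=\exp\big(-n\bar G(u)\vartheta(u)\big)+o(1)$$
as $u\to\infty$ with $n\bar G(u)$ bounded. This gives sufficiency. For necessity take $n=\lceil1/\bar G(u)\rceil$. ∎

### 5.2. Proof of Theorem 2

If $F$ is subexponential, then $\bar G(u)\sim d\bar F(u)\sim P\{Y_1^*>u\}$. Hence (4) gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate. We prove $3\Rightarrow1$.

**An inequality valid for every $F$.** We claim that for the array (2), with $r=m^d$,
$$\vartheta(u)\ge\bar\theta+(1-\bar\theta)\,E\big[H(u-Y_0^*)^{m-1}\,\big|\,S_0>u\big]-o(1).\tag{6}$$

The numbers $lg_i$, for $1\le l<m$ and $1\le i\le d$, are distinct. Two different rows therefore share innovations only if their distance is some $lg_i$, and then only in column $i$. In particular, for fixed $i$ the r.v.s
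$$W_{l,i}=S_{lg_i}-Y_{lg_i,i},\qquad 1\le l<m,$$
are i.i.d. with distribution $H$ and independent of the innovations of row $0$.

Fix $K>0$ and put $K'=(d-1)T(K)$. We discard two events.

- Let $\Omega_1$ be the event that some innovation entering rows $1,\dots,r$, but not row $0$, exceeds $K$. It is independent of $S_0$, and $P(\Omega_1)\to0$ as $K\to\infty$.
- Call the $d(m+1)$ weighted innovations in row $0$ its *terms*. Let $\Omega_2$ be the event that $T$ maps two of these terms above $u-K'$. Then $P(\Omega_2)=O(\bar F(u-K')^2)=o(\bar G(u))$, because $\bar G(u)\ge\bar F(u-K')\bar F(K')$.

Let $u>dT(K)$. Suppose that $S_s>u$ for some $1\le s\le r$ and that neither $\Omega_1$ nor $\Omega_2$ occurs. Row $s$ must share an innovation with row $0$, so $s=lg_i$ for some $l$ and $i$. Then $W_{l,i}\le K'$ and $Y_{s,i}>u-K'>T(K)$.

Thus $Z_{s,i}$ equals a shared term $b_i\eta_{-jg_i,i}$ with $0\le j\le m-2$. Outside $\Omega_2$ this is the largest term of row $0$. Hence $Y_0^*+W_{l,i}>u$, and the event
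$$E_i=\{\text{the largest term of row }0\text{ is }b_i\eta_{-jg_i,i}\text{ for some }0\le j\le m-2\}$$
occurs.

Among independent Fréchet r.v.s of shape one, the position of the largest is independent of its value, with probabilities proportional to the scales. Also, the column containing $Y_0^*$ is uniformly distributed and independent of $(S_0,Y_0^*)$, by symmetry. Therefore $E_i$ is independent of $(S_0,Y_0^*)$, and
$$P(E_i)=(m-1)b_i/d=(1-\theta_i)/d .$$
Summing over $i$ yields
$$1-\vartheta(u)\le P(\Omega_1)+o(1)+(1-\bar\theta)\,E\big[1-H(u-Y_0^*)^{m-1}\,\big|\,S_0>u\big].$$
Since $K$ is arbitrary, (6) follows.

**Subexponentiality.** Assume statement 3. By Lemma 1, $\vartheta(u)\to\bar\theta<1$, so the expectation in (6) tends to zero. Choose $w>0$ with $H(w)>0$. Then
$$P\{S_0>u,\ Y_0^*\le u-w\}=o(\bar G(u)),\tag{7}$$
and consequently
$$\bar G(u)\le(d+o(1))\bar F(u-w).\tag{8}$$

The event in (7) contains
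$$\{u-w-1<Y_{0,1}\le u-w\}\cap\{w+1<S_0-Y_{0,1}\le u-w\}.$$
These two events are independent, and the probability of the second tends to $\bar H(w+1)>0$. By (7) and (8), $\bar F(x-1)-\bar F(x)=o(\bar F(x))$. Hence $\bar F(u-w)\sim\bar F(u)$, and (8) gives $\limsup\bar G(u)/\bar F(u)\le d$.

Finally, distinguishing whether one of the last $d-2$ summands exceeds $u$, we have
$$\bar G(u)\ge\overline{F*F}(u)F(u)^{d-2}+1-F(u)^{d-2}.$$
Thus $\limsup\overline{F*F}(u)/\bar F(u)\le2$. The lower limit is at least $2$, since $\overline{F*F}\ge1-F^2$. ∎

### 5.3. Proof of Theorem 3

Every heavy-tailed $F$ on $[0,\infty)$ satisfies
$$\liminf_{u\to\infty}\overline{F^{*d}}(u)/\bar F(u)=d.$$
For $d=2$ this is due to Foss and Korshunov [8]. The general case is the result of Denisov, Foss and Korshunov [6] for an independent light-tailed number of summands, applied to the constant number $d$.

Choose $u_j\to\infty$ attaining the lower limit, and put $n_j=\lceil1/\bar G(u_j)\rceil$. Along this sequence the right-hand side of (4) tends to zero, so $P\{M_{n_j}\le u_j\}\to e^{-\bar\theta}$. Thus $\bar\theta$ is the only possible extremal index. The second assertion now follows from Theorem 2. ∎

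### 5.4. Proof of Theorem 4

Put $V_{t,i}=e^{\gamma Y_{t,i}}\ge1$ and $\delta_K=E[e^{\gamma Y};Y>K]$. Dominated convergence gives $P\{S_0>u,\ Y_{0,i}\le K\}/\bar F(u)\to\mu-\delta_K$. Hence
$$P\{S_0>u,\ \min(Y_{0,1},Y_{0,2})>K\}/\bar F(u)\to2\delta_K .\tag{9}$$

For the two bounds, suppose that $\{S_n\}$ has extremal index $\theta$. Let $n\bar F(u_n)=1$ and $q_{t,i}=e^{\gamma(Y_{t,i}-u_n)}$. Maxima and sums over $t$ run from $1$ to $n$. For $y>0$,
$$nP\{q_{1,i}>y\}\to\frac1y,\qquad P\{\max_tq_{t,i}>y\}\to1-e^{-\theta_i/y},\qquad P\{e^{\gamma(M_n-u_n)}>y\}\to1-e^{-2\mu\theta/y}.\tag{10}$$
Note that $e^{\gamma(S_t-u_n)}=q_{t,i}V_{t,3-i}$ for $i=1,2$.

**Lower bound.** Let $\sigma_i$ be the first time at which column $i$ attains $M_n^{(i)}$. Then $Y_{\sigma_i,3-i}$ has distribution $F$ and is independent of column $i$. Each of the events
$$B_i=\{q_{\sigma_i,i}\min(V_{\sigma_i,3-i},e^{\gamma K})>y\},\qquad i=1,2,$$
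implies $e^{\gamma(M_n-u_n)}>y$.

With $V'=e^{\gamma\min(Y,K)}$, (10) gives $P(B_i)\to E[1-e^{-\theta_iV'/y}]$. Since $B_i\subseteq\{\max_tq_{t,i}>ye^{-\gamma K}\}$, independence of the columns gives $\limsup P(B_1\cap B_2)\le e^{2\gamma K}/y^2$. Therefore
$$1-e^{-2\mu\theta/y}\ge\sum_{i=1}^2E\big[1-e^{-\theta_iV'/y}\big]-e^{2\gamma K}/y^2 .$$
Multiply by $y$, and let $y\to\infty$ and then $K\to\infty$. This gives $\theta\ge\bar\theta$.

**Upper bound.** Choose integers $m_i\ge1$ with $1/(m_i+1)\le\theta_i\le1/m_i$. Let $\alpha_is+\beta_i$ be the line that agrees with $\Lambda(s)$ at these two endpoints. Monotonicity and concavity give $\alpha_i,\beta_i\ge0$, and $\Lambda(1/k)\le\alpha_i/k+\beta_i$ for every integer $k\ge1$.

The expected maximum of any $k$ r.v.s distributed as $e^{\gamma Y}$ is at most
$$\int_0^\infty\min\big(1,kP\{e^{\gamma Y}>v\}\big)dv=\mu k\Lambda(1/k)\le\mu(\alpha_i+\beta_ik),$$
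cf. [11]. For nonnegative constants $x_t$,
$$\max_tx_tV_{t,3-i}\le\int_0^{\max_t x_t}\max_{t:\,x_t>s}V_{t,3-i}\,ds .$$
Taking expectations, we get
$$E\max_tx_tV_{t,3-i}\le\mu\Big(\alpha_i\max_tx_t+\beta_i\sum_tx_t\Big).\tag{11}$$

Fix $L>1$, and put
$$\tilde q_{t,i}=\min(q_{t,i},L)\,\mathbf 1\{q_{t,i}>e^{-\gamma K}\},\qquad c_L=1+\gamma K+\log L .$$
Integrating the first two limits in (10) gives $E\sum_t\tilde q_{t,i}\to c_L$ and $\limsup E\max_t\tilde q_{t,i}\le\theta_ic_L$. Apply (11) conditionally on column $i$ to obtain
$$\limsup_{n\to\infty} E\max_t\tilde q_{t,i}V_{t,3-i}\le\mu\Lambda^\circ(\theta_i)c_L.\tag{12}$$

Let $1<y<L$. If $q_{t,i}V_{t,3-i}>y$ and $Y_{t,3-i}\le K$, then $\tilde q_{t,i}V_{t,3-i}>y$. By (9) and (10),
$$1-e^{-2\mu\theta/y}\le\frac{2\delta_K}y+\liminf_{n\to\infty}\sum_{i=1}^2P\{\max_t\tilde q_{t,i}V_{t,3-i}>y\}.$$
Fatou's lemma and (12) give
$$\int_1^L\big(1-e^{-2\mu\theta/y}\big)dy\le2\delta_K\log L+2\mu\theta^+c_L .$$
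Divide by $\log L$, and let $L\to\infty$ and then $K\to\infty$. We obtain $\theta\le\theta^+$.

**Construction.** For $k\in\{m_i,m_i+1\}$, choose $p_{i,k}\ge0$ with $\sum_kp_{i,k}=\theta_i$ and $\sum_kkp_{i,k}=1$. Then
$$\sum_kkp_{i,k}\Lambda(1/k)=\Lambda^\circ(\theta_i).$$
Let $N$ be a common multiple of $m_1,m_1+1,m_2,m_2+1$, and put $A_k=\{jN/k:0\le j<k\}$. With independent unit Fréchet innovations, set
$$Z'_{t,i}=\max_k\max_{s\in A_k}p_{i,k}\,\xi_{t-s,i,k}.$$
This series is unit Fréchet with extremal index $\theta_i$.

A second series controls the moderate values. Fix $\lambda\in[0,1]$ and an integer $L\ge N$. Let $U_{t,i},\zeta_{t,i}$ be further independent r.v.s, uniform on $(0,1)$. Let $\nu_i(t)$ be the location of the largest of $\zeta_{t-L,i},\dots,\zeta_{t,i}$, and put
$$C_{t,i}=U_{\nu_i(t),i}+\lambda\,(t-\nu_i(t))/N\pmod 1 .$$
This series is stationary and $L$-dependent, with uniform marginals.

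The r.v. $Z_{t,i}=\max(C_{t,i},Z'_{t,i}/L)$ has distribution function $J(x)=\min(x,1)e^{-1/(Lx)}$. Put $T_L=F^{\leftarrow}\circ J$ and $Y_{t,i}=T_L(Z_{t,i})$. Since $C_{t,i}\le1$, this array is admissible. It is also $L$-dependent.

**Extremal index of the constructed sums.** Fix $r\ge1$. The r.v. $X_{s,i,k}=T_L(p_{i,k}\xi_{s,i,k}/L)$ satisfies $P\{X_{s,i,k}>x\}/\bar F(x)\to p_{i,k}$.

By (9), up to an event of probability at most $r(2\delta_K+o(1))\bar F(u)$, the event $\{M_r>u\}$ is the union over $(s,i,k)$ of
$$\{X_{s,i,k}+Y_{t,3-i}>u\ \text{ and }\ Y_{t,3-i}\le K\ \text{ for some }t\in(s+A_k)\cap[1,r]\}.$$
Only finitely many of these events are nonempty, and their pairwise intersections have probability $O(\bar F(u)^2)$. Letting $u\to\infty$ and then $K\to\infty$, we find
$$\frac{P\{M_r>u\}}{\bar F(u)}\to\sum_{i,k}p_{i,k}\sum_sE\max_{t\in(s+A_k)\cap[1,r]}V_{t,3-i},$$
where an empty maximum is zero.

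For $r\ge N$, increasing $r$ by one adds one complete translate of each $A_k$. The boundary contributions do not change, by stationarity. Also, $P\{S_0>u,\ M_r\le u\}=P\{M_{r+1}>u\}-P\{M_r>u\}$. Lemma 1 with $r=L$ now shows that $\{S_n\}$ has extremal index
$$\theta(\lambda,L)=\frac1{2\mu}\sum_{i,k}p_{i,k}\,E\max_{t\in A_k}V_{t,3-i}.$$

All $V_{t,i}$ have the same integrable distribution, whatever $\lambda$ and $L$ are. The maxima above are therefore uniformly integrable. They are almost surely continuous at each given $\lambda$, so $\theta(\cdot,L)$ is continuous.

We have $P\{\nu_i(t+1)\ne\nu_i(t)\}=2/(L+2)$. Hence, as $L\to\infty$, the vector $(J(Z_{t,i}))_{t\in A_k}$ converges in distribution to $(U+\lambda j/k\bmod1)_{0\le j<k}$, with $U$ uniform. For $\lambda=0$ its coordinates coincide. For $\lambda=1$ its largest coordinate is uniform on $(1-1/k,1)$.

The expected maximum thus tends to $\mu$ in the first case and to $\mu k\Lambda(1/k)$ in the second. So $\theta(0,L)\to\bar\theta$ and $\theta(1,L)\to\theta^+$. The intermediate value theorem completes the proof. ∎

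### 5.5. Proof of Theorem 5

Under (3), a large sum requires every summand to be large. We place a proportion $p$ of the large values of each column on arithmetic progressions whose positions rarely change. In a typical realization, the progressions of different columns miss each other throughout the observation period. Part of the marginal tail of $S_n$ then contributes nothing to $M_n$. A gap between local clustering and the extremal index, obtained by a different construction, appears in Smith [18].

**Tails of sums.** We first show that
$$\bar H(u-a)=o(\bar G(u))\qquad\text{for every }a\ge0.\tag{13}$$
For $d=2$ this is (3). For $d\ge3$, given $\varepsilon>0$, choose $K$ such that $\bar F(y-a)\le\varepsilon\overline{F*F}(y)$ for $y\ge K$. Conditioning on the sum of $d-2$ terms gives
$$\bar H(u-a)\le\varepsilon\bar G(u)+\overline{F^{*(d-2)}}(u-K).$$
The last term is $o(\bar G(u))$ by induction on $d$. This proves (13).

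Next, let $X_1,\dots,X_d\ge0$ be independent, with $P\{X_i>x\}\le\bar F(x)$ for all $x$ and $P\{X_i>x\}/\bar F(x)\to c_i$. Then
$$P\{X_1+\dots+X_d>u\}/\bar G(u)\to c_1\cdots c_d.\tag{14}$$
Indeed, let $W=X_2+\dots+X_d$, and let $Y$ be independent of $W$. For every $\varepsilon>0$, conditioning on $W$ shows that for some $K$,
$$|P\{X_1+W>u\}-c_1P\{Y+W>u\}|\le\varepsilon\bar G(u)+\bar H(u-K).$$
Use (13), and then replace the other summands in turn.

**Construction.** Given $\theta\in[0,1]$, choose $p\in[0,1]$ with
$$(1-p)^d+dp(1-p)^{d-1}=\theta .\tag{15}$$
Let $\pi_j$ be the $j$th prime and $\theta_*=\min_i\theta_i$. Put
$$\Pi_j=\pi_1\cdots\pi_j,\qquad x_j=\Pi_j^4,\qquad I_j=[x_j,x_{j+1}),\qquad y_j=F^{\leftarrow}\big(e^{-\theta_*^2/x_j^2}\big).$$
By (13), there are $s_j\uparrow\infty$ such that
$$\bar H(u-y_j)\le\bar G(u)/j\qquad\text{for }u\ge s_j.\tag{16}$$
Set $\varepsilon_j=\bar G(s_{j+1})/(j+1)$.

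For $i\le d$ and $j\ge1$, let $\{\phi_{t,i,j}\}_t$ be independent stationary Markov chains on $\mathbb Z/\pi_j\mathbb Z$. At each step the chain adds $1$ with probability $1-\varepsilon_j$. Otherwise it is *refreshed*, that is, it takes an independent uniform value. Let $\mathcal E$ be the $\sigma$-field generated by all the chains, and put
$$\Gamma_{t,i,j}=\Pi_j\,\mathbf 1\{\phi_{t,i,1}=0,\dots,\phi_{t,i,j}=0\}.$$
Then $E\Gamma_{t,i,j}=1$.

Given $\mathcal E$, let the $\eta_{t,i}$ be independent, with density $p\,\Gamma_{t,i,j}x^{-2}$ on each $I_j$ and the remaining mass at $0$. This is possible because the density is at most $x^{-7/4}$ on $[16,\infty)$. Unconditionally, $P\{\eta_{t,i}>x\}=p/x$ for $x\ge16$.

Independently of all this, let the $\xi_{t,i}$ be i.i.d. with distribution function $\exp(-(1-p)/x-1/x^2)$. Given $\mathcal E$, all innovations $\xi_{t,i},\eta_{t,i}$ are independent. Every innovation $\zeta$ satisfies
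$$P\{\zeta>x\mid\mathcal E\}\le2x^{-3/4},\qquad x\ge1.\tag{17}$$

Take $m,b_i,g_i$ as in Section 2. Put $a_{0,i}=\theta_i$ and $a_{l,i}=b_i$ for $1\le l<m$. These coefficients sum to $1$ over $l$, and the largest is $\theta_i$. Define
$$Z_{t,i}=\max_{0\le l<m}a_{l,i}\max(\xi_{t-lg_i,i},\eta_{t-lg_i,i}).$$
Its distribution function $J_i$ is continuous and strictly increasing on $[0,\infty)$, and $J_i(x)\le e^{-\theta_*^2/x^2}$. Set $T_i=F^{\leftarrow}\circ J_i$ and $Y_{t,i}=T_i(Z_{t,i})$. Note that $T_i(x_j)\le y_j$.

The columns are independent and stationary, with marginal $F$. The array is a shift-commuting function of countably many independent sequences, each of which is i.i.d. or an irreducible aperiodic finite Markov chain. It is therefore mixing.

**A law of large numbers.** Fix $i$ and $j$, and write $\phi_t=(\phi_{t,i,1},\dots,\phi_{t,i,j})$. Then $\Gamma_{t,i,j}=\sum_\chi\chi(\phi_t)$, where $\chi$ runs over the $\Pi_j$ characters of $\prod_{h\le j}\mathbb Z/\pi_h\mathbb Z$.

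The characters are orthonormal eigenfunctions of the transition operator. The eigenvalue of $\chi$ is $\rho\omega$, with $0\le\rho\le1$ and $\omega=\chi(1,\dots,1)$. Since $(1,\dots,1)$ generates the group, $\omega$ is a $\Pi_j$th root of unity different from $1$ whenever $\chi$ is nontrivial. In that case
$$|1-\rho\omega|\ge|1-\omega|/2\ge2/\Pi_j .$$
Summing geometric series gives $E|\sum_{t=1}^n\chi(\phi_t)|^2\le2n\Pi_j$. By orthogonality,
$$E\Big|\frac1n\sum_{t=1}^n\Gamma_{t,i,j}-1\Big|\le\Pi_j\sqrt{2/n}.$$

Now let $w_j=w_j(n)$ satisfy $0\le w_j\le P\{\eta_{0,i}\in I_j\}$ and $n\sum_jw_j=O(1)$. Then
$$E\Big|\sum_{t=1}^n\sum_jw_j\Gamma_{t,i,j}-n\sum_jw_j\Big|\to0.\tag{18}$$
Indeed, the indices with $\Pi_j\le n^{1/3}$ contribute $O(n^{-1/6})$. The others contribute at most $2nP\{\eta_{0,i}>n^{4/3}\}=O(n^{-1/3})$.

**Extremal indices of the columns.** Bonferroni's inequalities and (17) give $P\{Z_{0,i}>x\}\sim1/x$.

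Apply (18) with $w_j=P\{\eta_{0,i}\in I_j,\ \eta_{0,i}>nx\}$. Together with conditional independence and (17), this gives $P\{\max_{1\le t\le n}\eta_{t,i}\le nx\}\to e^{-p/x}$. The corresponding limit for $\xi$ is $e^{-(1-p)/x}$.

Apart from boundedly many innovations at times $t\le0$, the maximum of $Z_{1,i},\dots,Z_{n,i}$ is $\theta_i\max_{1\le t\le n}\max(\xi_{t,i},\eta_{t,i})$. Hence $P\{\max_{1\le t\le n}Z_{t,i}\le nx\}\to e^{-\theta_i/x}$, and the array is admissible.

**Decomposition of the exceedances.** Let $u=u_n$ satisfy $n\bar G(u)\to\tau>0$. Each $Y_{t,i}$ is the largest of the $2m$ terms
$$T_i(a_{l,i}\xi_{t-lg_i,i}),\qquad T_i(a_{l,i}\eta_{t-lg_i,i}),\qquad 0\le l<m .$$
Their tails are at most $\bar F$. Divided by $\bar F$, they tend to $a_{l,i}(1-p)$ and $a_{l,i}p$, respectively.

A *pattern* $\kappa$ chooses one term in each column. Let $D_{t,\kappa}$ be the event that the chosen terms in row $t$ have sum greater than $u$. Then $\{S_t>u\}=\bigcup_\kappa D_{t,\kappa}$. Let $\mathcal K$ be the set of patterns with at most one $\eta$-term.

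**Patterns outside $\mathcal K$.** Define $j=j(n)\to\infty$ by $s_j\le u<s_{j+1}$. Consider the event that some $D_{t,\kappa}$, $1\le t\le n$, occurs while one of its $\eta$-innovations is below $x_j$. By (16), its probability is $O(n\bar H(u-y_j))=O(1/j)$.

Outside this event, the occurrence of $D_{t,\kappa}$ with $\kappa\notin\mathcal K$ requires $\eta_{s,i}\ge x_j$ and $\eta_{s',i'}\ge x_j$. Here $i\ne i'$, $s,s'\in[-m^d,n]$ and $|s-s'|\le m^d$. Almost surely this forces $\phi_{s,i,j}=\phi_{s',i',j}=0$.

The probability that one of the $d$ chains with index $j$ is refreshed during $(-m^d,n]$ is at most $d(n+m^d)\varepsilon_j=O(1/j)$. If none is refreshed, we must have
$$\phi_{0,i,j}-\phi_{0,i',j}\equiv s'-s\pmod{\pi_j}.$$
The probability that this holds for some $i\ne i'$ and some $|s'-s|\le m^d$ is at most $d^2(2m^d+1)/\pi_j$. Therefore
$$P\Big(\bigcup_{t=1}^n\ \bigcup_{\kappa\notin\mathcal K}D_{t,\kappa}\Big)\to0.\tag{19}$$

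**Patterns in $\mathcal K$.** By (14) and (15), $n\sum_{\kappa\in\mathcal K}P(D_{0,\kappa})\to\theta\tau$.

If $\kappa$ has no $\eta$-term, then $D_{t,\kappa}$ is independent of $\mathcal E$. If its only $\eta$-innovation is $\eta_{t-lg_i,i}$, then
$$P(D_{t,\kappa}\mid\mathcal E)=\sum_jw_j\Gamma_{t-lg_i,i,j}+O(\bar H(u)),\qquad w_j=P\big(D_{t,\kappa}\cap\{\eta_{t-lg_i,i}\in I_j\}\big).$$
The error comes from the atom at $0$ and is $o(1/n)$ by (13). Hence (18) gives
$$\sum_{t=1}^n\sum_{\kappa\in\mathcal K}P(D_{t,\kappa}\mid\mathcal E)\to\theta\tau\quad\text{in probability}.\tag{20}$$

Apply (5) to these events conditionally on $\mathcal E$, with neighbourhoods given by $|t-t'|\le m^d$. Each $D_{t,\kappa}$ requires a term above $u/d$, so its conditional probability tends to zero uniformly, by (17). With (20), this shows that the first error sum in (5) tends to zero in probability.

For the second error sum, note that distinct pairs $(t,\kappa)$ and $(t',\kappa')$ cannot use the same innovations in all columns. Otherwise column 1 would give $|t-t'|<m$, and column 2 would make $t-t'$ a multiple of $m$. This would imply $t=t'$ and $\kappa=\kappa'$.

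So $D_{t',\kappa'}$ uses an innovation, say in column $i$, that $D_{t,\kappa}$ does not use. Splitting according to whether it exceeds $K\ge1$, we get from (17)
$$P(D_{t,\kappa}\cap D_{t',\kappa'})\le2K^{-3/4}\bar G(u)+\bar H(u-T_i(K)).$$
Since $K$ is arbitrary, (13) shows that this probability is $o(1/n)$, uniformly over such pairs. The second error sum has $O(n)$ terms, so its expectation tends to zero.

By (5), (19), (20) and bounded convergence, $P\{M_n\le u_n\}\to e^{-\theta\tau}$. Thus $\theta\in\Theta(F)$.

**Necessity of (3) for $d=2$.** If (3) fails, there are $a,c>0$ and $u_j\to\infty$ with $\bar F(u_j-a)\ge c\,\bar G(u_j)$. Put $n_j=\lceil1/\bar G(u_j)\rceil$. For any admissible array, evaluating column 2 at the first time at which column 1 attains its maximum gives
$$P\{M_{n_j}>u_j\}\ge\bar F(a)\,P\{M^{(1)}_{n_j}>u_j-a\}.$$
Since $n_j\bar F(u_j-a)\ge c$, every $\theta\in\Theta(F)$ satisfies
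$$\theta\ge1-e^{-\theta}\ge\bar F(a)\big(1-e^{-c\theta_1}\big)>0 .\qquad∎$$

## References

[1] Arratia, R., Goldstein, L., Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 9–25.

[2] Beck, S., Blath, J., Scheutzow, M. (2015). A new class of large claim size distributions: definition, properties, and ruin theory. *Bernoulli* 21, 2457–2483.

[3] Chistyakov, V. P. (1964). A theorem on sums of independent positive random variables and its applications to branching random processes. *Theory Probab. Appl.* 9, 640–648.

[4] Davis, R. A., Resnick, S. I. (1988). Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. *Stoch. Process. Appl.* 30, 41–68.

[5] Deheuvels, P. (1983). Point processes and multivariate extreme values. *J. Multivariate Anal.* 13, 257–272.

[6] Denisov, D., Foss, S., Korshunov, D. (2008). On lower limits and equivalences for distribution tails of randomly stopped sums. *Bernoulli* 14, 391–404.

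[7] Ferreira, H., Ferreira, M. (2013). Extremes of scale mixtures of multivariate time series. arXiv:1303.3413.

[8] Foss, S., Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.* 35, 366–383.

[9] Foss, S., Korshunov, D., Zachary, S. (2013). *An Introduction to Heavy-Tailed and Subexponential Distributions*, 2nd ed. Springer.

[10] Goldaeva, A. A. (2013). Indices of multivariate recurrent stochastic sequences. *Modern Problems of Mathematics and Mechanics* VIII(3), Moscow State University, 42–51 (in Russian).

[11] Lai, T. L., Robbins, H. (1976). Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA* 73, 286–288.

[12] Leadbetter, M. R., Lindgren, G., Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

[13] Markovich, N. (2021). Extremes of sums and maxima with application to random networks. arXiv:2110.04120.

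[14] Markovich, N. (2022). Weighted maxima and sums of non-stationary random length sequences in heavy-tailed models. arXiv:2209.08485.

[15] Markovich, N. M., Rodionov, I. V. (2020). Maxima and sums of non-stationary random length sequences. *Extremes* 23, 451–464.

[16] Newell, G. F. (1964). Asymptotic extremes for $m$-dependent random variables. *Ann. Math. Statist.* 35, 1322–1325.

[17] Rootzén, H. (1986). Extreme value theory for moving average processes. *Ann. Probab.* 14, 612–652.

[18] Smith, R. L. (1988). A counterexample concerning the extremal index. *Adv. Appl. Probab.* 20, 681–683.
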